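\documentclass[10pt,conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Counting the States behind a Detectable Attack:\\ Exact List Sizes for DC Estimation under Jamming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary that can jam secure meters and inject data into insecure ones can attack any grid that has an insecure meter. This paper asks how much the operator still knows when the adversary cannot afford a `hidden' attack. The setting is the noise-free DC model with line flow and phase angle measurements, under attacks that preserve observability. Let injection cost $p_I$, let jamming an insecure meter cost $p_J^{S^c}<p_I$, and put $Q=\lceil p_I/(p_I-p_J^{S^c})\rceil$. For any $w\ge2$ buses, it is proved that at most $\lfloor Q/2\rfloor w+1$ vectors of their phase angles can explain the received data by an attack cheaper than every `hidden' attack on those buses. The bound is attained, and it depends neither on the size of the grid nor on the cost of jamming secure meters. It follows from a formula for the worst-case list size of the real cut code of a multigraph at every radius below the minimum distance. A list that obeys the bound and contains every explanation is computed in polynomial time. A list of at most $Qw$ vectors approximates the true angles under bounded noise. Without noise, and for fixed $0<p_J^{S^c}<p_I$, the worst-case number of adaptive trusted angle readings needed to identify the true angles is $\Theta(\log w)$.
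\end{abstract}

\section{Introduction}
Grid operators rely on state estimation to turn meter readings into bus phase angles, and an adversary with access to the meters can bias the result. The `hidden' attacks of \cite{hidden} do so without changing the measurement residual. The `detectable' attacks of \cite{frame,dekaISGT} raise an alarm, but lead the bad-data remover to discard honest measurements. Reference \cite{dekajam} adds jamming of insecure meters to the adversary's tools.

Deka, Baldick and Vishwanath \cite{source} allow secure meters to be jammed as well, and give each of the three tools its own cost. They describe the cheapest `hidden' and `detectable' generalized attacks by graph cuts. They also show that a single insecure meter keeps both types feasible, and they name improved estimation as a direction for defense.

We study the budgets that lie below the cost of a `hidden' generalized attack. An adversary with such a budget may already mislead any estimator that returns a single state. The operator could instead return every state that explains the data within that budget. \textit{\textbf{How long can this list be, and how does its length depend on the three adversarial costs?}}

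We determine the worst-case length exactly, in the noise-free version of the model of \cite{source}. That model has line flow and phase angle meters, and no meters for bus power injection. Attacks are required to preserve observability. Let $\rho<1$ be the cost of jamming an insecure meter divided by the cost of data injection, and let $Q=\lceil1/(1-\rho)\rceil$. Suppose that the operator watches $w$ buses, and that the adversary cannot afford a `hidden' attack on any of them. We show that
\begin{itemize}
\item the largest possible number of explanations on the watched buses is $Q$ for $w=1$ and $\lfloor Q/2\rfloor w+1$ for $w\ge2$; the latter equals $w+1$ throughout $0<\rho\le2/3$;
\item a list that obeys this bound and contains all explanations can be built in polynomial time, and a list of length at most $Qw$ tolerates bounded noise;
\item without noise, $O(\log (Qw))$ adaptively chosen trusted angle readings identify the true explanation, and for $\rho>0$ at least $\log_2(w+1)$ can be necessary.
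\end{itemize}

The main step is a theorem about graphs. \textit{\textbf{If the edges of a $\lambda$-edge-connected multigraph on $w+1\ge3$ nodes prescribe real differences, then at most $\lfloor\lambda/(2(\lambda-t))\rfloor w+1$ node potentials, up to a common shift, violate at most $t<\lambda$ of them.}} This is attained for all $w$, $\lambda$ and $t$. In coding terms, it gives the worst-case list size \cite{elias} of real cut codes at every radius below the minimum distance.

The closest earlier work on the estimation side is \cite{tan}. It treats linear systems beyond the unique recovery regime of \cite{fawzi}, and shows that the `plausible' states form a finite set when the attack is too small to be undetectable. Its description has one candidate for each possible set of attacked sensors, which gives the bound $\binom{m}{t}$ for $t$ attacks on $m$ sensors. Reference \cite{chen} relates recovery from pairwise differences to graph cuts, for random corruption and a single output. We know of no earlier determination of the list size considered here.

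The closest techniques come from the counting of near-minimum cuts. Induction by splitting off a node is used in \cite{nni,hw}, and spanning tree packing in \cite{karger}. Cong and Xu \cite{cong} recently combined the two to obtain sharp exponents for the number of small cuts. Splitting off irrelevant nodes in order to count restrictions appears in \cite{fung}. We borrow all of these ideas. Those works count partitions of graphs without edge labels. Here the labels are arbitrary reals, so a node can take many values, and an exact count has to control this branching (Lemmas~\ref{step} and~\ref{three}).

Section~\ref{sec:model} sets up the model. Section~\ref{sec:count} proves the graph theorem, and Section~\ref{sec:jam} applies it to generalized attacks. Section~\ref{sec:algo} treats computation, noise and trusted readings. Section~\ref{sec:ring} gives the matching examples, and Section~\ref{sec:conclusion} concludes.

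\section{State Estimation, Adversarial Action \& Plausible States}
\label{sec:model}
\textbf{Measurement Model}: The grid has $n$ buses and a reference node $0$. A \emph{state} is a real vector $x$ of phase angles with $x(0)=0$. As in \cite{source}, each of the $m$ rows of the measurement matrix $H$ is an edge of a connected multigraph $G_H$. A flow meter joins the ends of its line, and an angle meter joins its bus to node $0$. We divide flows by line susceptances, so that an edge $(u,v)$ reads $x(u)-x(v)$. Noise is absent except where Section~\ref{sec:algo} says otherwise.

\textbf{Adversarial Tools}: The secure measurements form a set $S$, and the insecure ones form $S^c$. Jamming one of them costs $p_J^S$ or $p_J^{S^c}$ respectively. Data injection is possible only in $S^c$ and costs $p_I>0$ per measurement. We keep the ordering assumed in \cite{source}, and name one ratio:
\begin{align}
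0\le p_J^{S^c}\le p_J^S\le p_I,\qquad \rho=p_J^{S^c}/p_I.\nonumber
\end{align}
An attack jams a set $J$ and adds a vector $a$, supported in $S^c\setminus J$, to the remaining readings. It must preserve observability, which means that $G_H-J$ is connected. Its cost is $p(J)+p_I\|a\|_0$, where $p(J)$ is the total jamming cost. The operator sees the \emph{data} $(J,z)$, where $z$ holds the received readings.

\textbf{Watched Buses}: Fix a set $W$ of $w\ge1$ buses, possibly all of them, and put $T=W\cup\{0\}$. An attack is \emph{`hidden' on $W$} if $a=Hc$ on the received rows, for some state $c$ that is non-zero somewhere in $W$. Let $p_H(W)$ be the least cost of such an attack, or $\infty$ if there is none. When all buses are watched, this is the optimal `hidden' generalized attack cost, which is computed by \cite[Algorithm 1]{source}.

\begin{definition}\label{plausible}
Given data $(J,z)$, let $d(x)$ be the number of received readings that disagree with the state $x$. Call $x$ \textbf{plausible} if it agrees with every received secure reading and
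\begin{align}
p(J)+p_I\,d(x)<p_H(W).\label{budget}
\end{align}
The set of restrictions to $W$ of plausible states is denoted by $\mathcal P_W$.
\end{definition}

Thus $x$ is plausible exactly when some attack cheaper than $p_H(W)$ produces the data from $x$. Any list that is guaranteed to contain the true angles under all such attacks must contain $\mathcal P_W$. The budget cannot be raised to a finite $p_H(W)$ itself. Rescaling the injection of an optimal `hidden' attack would then explain the same data by a whole line of states, all different on $W$.

\section{Counting States under a Bounded Number of Injections}
\label{sec:count}
We first set costs and secure meters aside. Let $G$ be a loopless multigraph with a reference node $0$. Every edge $e=(u,v)$ carries a real label $z_e$, which changes sign if the edge is reversed. The edge \emph{agrees} with $x$ if $z_e=x(u)-x(v)$, and $d_G(x)$ counts the edges that do not. A node set $T\ni0$ is \emph{$\lambda$-connected} if every cut that splits $T$ has at least $\lambda$ edges. For such a set and an integer $0\le t<\lambda$, define
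\begin{align}
&L(G,T)=\{x|_T:~d_G(x)\le t\},\nonumber\\
&g=\lambda-t,\qquad q=\lfloor\lambda/g\rfloor,\qquad k=\lfloor\lambda/(2g)\rfloor.\label{params}
\end{align}
Note that $q\le2k+1$.

\begin{lemma}\label{pair}
For distinct $u,v\in T$, the difference $x(u)-x(v)$ takes at most $q$ values on $L(G,T)$.
\end{lemma}
\begin{proof}
By Menger's theorem there are $\lambda$ edge-disjoint paths from $u$ to $v$. If $d_G(x)\le t$, at least $g$ of them agree with $x$ on every edge, and their labels sum to $x(u)-x(v)$. Different values use different paths.
\end{proof}

In particular, $L(G,T)$ is finite. Doubling every edge, together with $\lambda$ and $t$, leaves $L(G,T)$, $q$ and $k$ unchanged. We therefore assume in the rest of this section that all degrees of $G$ are even and that $\lambda=2\kappa$ for an integer $\kappa$.

\subsection{Reducing the Graph}
We use two classical results.
\begin{itemize}
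\item \emph{Splitting off} \cite{lovasz}. If all degrees are even, every non-isolated node $s$ has two edges $su,sv$ whose replacement by $uv$ preserves the edge connectivity between every two nodes other than $s$. A resulting loop is discarded.
\item \emph{Tree packing} \cite{nw,tutte}. A multigraph has $\kappa$ edge-disjoint spanning trees if every partition of its nodes into $r$ parts has at least $(r-1)\kappa$ edges between parts. The trees can be found in polynomial time \cite{schrijver}.
\end{itemize}

\begin{lemma}\label{reduce}
Let $|T|\ge2$. In polynomial time, and without using the labels, one can find a $\lambda$-edge-connected loopless multigraph $G'$ on $T$ such that
\begin{enumerate}
\item the edges of $G'$ correspond to edge-disjoint simple paths of $G$ with the same ends;
\item some node $v\neq0$ has degree exactly $\lambda$ in $G'$.
\end{enumerate}
\end{lemma}
\begin{proof}
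Split off edges at each node outside $T$ until it is isolated, and delete it. Degrees stay even, and a suitable pair is found by testing all pairs with maximum flows. Then delete edges for as long as $\lambda$-edge-connectivity permits. The remaining edges represent edge-disjoint trails of $G$, which we shorten to simple paths.

The second property is standard (cf.\ \cite{lick}). Call a set $X\subseteq T\setminus\{0\}$ tight if exactly $\lambda$ edges leave it. Since no edge can be deleted, every edge leaves some tight set. Let $X$ be a minimal tight set, and suppose $|X|\ge2$. Then $X$ contains both ends of an edge, as otherwise at least $2\lambda$ edges would leave it. This edge leaves a tight set $X'$. Both $X\cap X'$ and $X\cup X'$ are non-empty and avoid $0$, so submodularity of the cut function makes $X\cap X'$ tight. This contradicts minimality, so $X$ is a single node.
\end{proof}

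Label each edge of $G'$ by the sum of the labels along its path. An edge can disagree with $x$ only if its path contains a disagreeing edge. Hence $d_{G'}(x|_T)\le d_G(x)$, and
\begin{align}
L(G,T)\subseteq L:=L(G',T).\label{contain}
\end{align}
For a state $y$ on $T\setminus\{v\}$, let $d_0(y)$ count the edges of $G'-v$ that disagree with $y$.

\begin{lemma}\label{pack}
The graph $G'-v$ has $\kappa$ edge-disjoint spanning trees. For every finite set $\mathcal Y$ of states on $T\setminus\{v\}$,
\begin{align}
\textstyle\sum_{y\in\mathcal Y}(\kappa-d_0(y))\le\kappa.\label{mass}
\end{align}
If $y'-y$ takes exactly $r$ different values, then
\begin{align}
d_0(y)+d_0(y')\ge(r-1)\kappa.\label{levels}
\end{align}
\end{lemma}
\begin{proof}
Partition $T\setminus\{v\}$ into $r$ parts, with $f$ edges between parts. Summing the cuts of the parts in $G'$ gives $2f+\lambda\ge r\lambda$. So $f\ge(r-1)\kappa$, and the trees exist. If $G'-v$ has one node, we take $\kappa$ trees without edges.

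A state $y$ agrees entirely with at least $\kappa-d_0(y)$ of the trees, and each tree agrees entirely with only one state. This gives (\ref{mass}). For (\ref{levels}), partition by the values of $y'-y$. No edge between parts agrees with both states.
\end{proof}

\subsection{Restoring One Node}
Given $y$, an edge $e=(v,u)$ \emph{votes} for the value $z_e+y(u)$ at $v$. Let $\nu(y,s)$ be the number of votes for $s$. The state that extends $y$ by $x(v)=s$ has $d_0(y)+\lambda-\nu(y,s)$ disagreements. It therefore belongs to $L$ if and only if
\begin{align}
\nu(y,s)\ge g+d_0(y).\label{votes}
\end{align}
Let $\mu(y)$ be the number of such values $s$. Put $Y=\{y:\mu(y)\ge1\}$, so that $Y=L(G',T\setminus\{v\})$. Since there are $2\kappa$ votes,
\begin{align}
\mu(y)(g+d_0(y))\le2\kappa.\label{branch}
\end{align}
Also $|L|=|Y|+\sum_{y\in Y}(\mu(y)-1)$.

A single $y$ may have up to $q$ extensions, about twice the increase we can allow. The next lemma shows that a state with too many extensions excludes every other state.

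\begin{lemma}\label{step}
Let $k\ge1$. Then $|L|\le q$ or $|L|\le|Y|+k$.
\end{lemma}
\begin{proof}
\emph{Case A: $\mu(y)\le k$ for all $y$.} If $\mu=\mu(y)\ge2$, then (\ref{branch}) and $\mu g\le\kappa$ give
\begin{align}
\kappa-d_0(y)-(\mu-1)g\ge(\mu-2)\left(\frac{\kappa}{\mu}-g\right)\ge0.\nonumber
\end{align}
Summing over these $y$ and using (\ref{mass}) yields $g\sum_{y\in Y}(\mu(y)-1)\le\kappa$. Hence $|L|\le|Y|+k$.

\emph{Case B: some $y$ has $\mu=\mu(y)\ge k+1$.} Now $\mu g>\kappa$, so (\ref{branch}) gives $d_0(y)<g$. Consider any $y'\ne y$, and let $y'-y$ take $r$ values. Both states vanish at node $0$, so $r\ge2$. By (\ref{levels}), $g+d_0(y')>\kappa$, and thus $\mu(y')\le1$. If $\mu=k+1$, it follows that $|L|=|Y|+k$.

Suppose that $\mu\ge k+2$. We show that $y'$ has no extension in $L$. If $r\ge3$, then (\ref{levels}) gives $g+d_0(y')>2\kappa$, so (\ref{votes}) fails. If $r=2$, let the two values be $0$ and $\gamma$. An edge that votes for $s$ under $y'$ votes for $s$ or $s-\gamma$ under $y$. At least $k$ values other than these two each receive $g+d_0(y)$ or more votes under $y$. Therefore $\nu(y',s)\le2\kappa-k(g+d_0(y))$. Together with $d_0(y')\ge\kappa-d_0(y)$, this gives
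\begin{align}
\nu(y',s)-d_0(y')\le\kappa-kg-(k-1)d_0(y)<g.\nonumber
\end{align}
So (\ref{votes}) fails again. Hence $Y=\{y\}$ and $|L|=\mu\le q$.
\end{proof}

An induction that starts from Lemma~\ref{pair} would now give $q+k(|T|-2)$. To remove the excess, we treat three nodes separately.

\begin{lemma}\label{three}
Let $k\ge1$ and $T=\{0,u,v\}$. Then $|L|\le q$ or $|Y|\le k+1$.
\end{lemma}
\begin{proof}
Let $\beta$ edges of $G'$ join $0$ and $u$, and let $\alpha(y)=\beta-d_0(y)$ of them agree with $y$. Then $\sum_{y\in Y}\alpha(y)\le\beta$. The edges at $v$ form two bundles, one to $0$ and one to $u$, of total size $\lambda$. Nodes $0$ and $u$ have degree at least $\lambda$, so each bundle has at least $\lambda-\beta$ edges. Each therefore has at most $\beta$ edges, and $\beta\ge\kappa$.

Call $y\in Y$ \emph{strong} if $d_0(y)\le\kappa-g$, and \emph{weak} otherwise. A strong state has $\alpha(y)\ge g$, and by (\ref{mass}) there are at most $k$ strong states. An extension of a weak state needs more than $\kappa$ votes, so it is unique. Let $y^1,\dots,y^r$ be the weak states and $x^1,\dots,x^r$ their extensions. If $r\le1$ we are done, so let $r\ge2$.

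Use $x(v)$ and $x(v)-x(u)$ as coordinates for a state. Each bundle measures one of them. Any two of the $x^i$ agree with a common edge at $v$, so they share a coordinate. Say that $x^1$ and $x^2$ share the coordinate $\xi$, with value $\xi^*$, and differ in the other coordinate $\eta$. An $x^i$ with $\xi\ne\xi^*$ would have to share $\eta$ with both, which is impossible. So all the $x^i$ have $\xi=\xi^*$, and their values of $\eta$ are distinct.

If every member of $L$ has $\xi=\xi^*$, then Lemma~\ref{pair} applied to $\eta$ gives $|L|\le q$. Otherwise take $x\in L$ with $\xi\neq\xi^*$. Its restriction $y$ is strong. After renumbering, the $r$ states $x,x^1,\dots,x^{r-1}$ have distinct values of $\eta$.

Let $A\le\beta$ edges of the $\xi$-bundle read $\xi^*$. Each of them agrees with $r-1$ of these $r$ states, and any other edge at $v$ agrees with at most one. The total number of votes for the $r$ states is thus at most
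\begin{align}
(r-1)A+(\lambda-A)\le\lambda+(r-2)\beta.\nonumber
\end{align}
Summing (\ref{votes}) over them, with $d_0=\beta-\alpha$, we get
\begin{align}
\alpha(y)+\textstyle\sum_{i<r}\alpha(y^i)\ge rg+2\beta-\lambda.\nonumber
\end{align}
There are $|Y|-r-1$ strong states besides $y$, each with $\alpha\ge g$. Adding them gives $\beta\ge(|Y|-1)g+2\beta-\lambda$. Hence $(|Y|-1)g\le\lambda-\beta\le\kappa$, and $|Y|\le k+1$.
\end{proof}

These lemmas give the graph theorem, which needs no parity assumption.

\begin{theorem}\label{graph}
Let $T\ni0$ be a $\lambda$-connected set of $w+1$ nodes in a labelled multigraph $G$, let $0\le t<\lambda$, and define $q,k$ by (\ref{params}). Then
\begin{align}
|L(G,T)|\le\begin{cases}q&\text{if }w=1,\\ kw+1&\text{if }w\ge2.\end{cases}\nonumber
\end{align}
\end{theorem}
\begin{proof}
Lemma~\ref{pair} covers $w=1$. It also covers $k=0$, since then $q=1$. For $k\ge1$ and $w\ge2$ we use induction on $w$. Double the edges and apply Lemma~\ref{reduce}. By (\ref{contain}) it suffices to bound $|L|$. If $|L|\le q$ we are done, as $q\le2k+1$. Otherwise Lemma~\ref{step} gives $|L|\le|Y|+k$. Moreover $|Y|\le k(w-1)+1$. This follows from Lemma~\ref{three} if $w=2$, and from the induction hypothesis for $T\setminus\{v\}$ in $G'$ if $w\ge3$.
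\end{proof}

Two comparisons are useful when $T$ contains every node.
\begin{enumerate}
\item Tree packing alone, used as in \cite{karger}, gives a weaker linear bound. Among $\kappa$ disjoint spanning trees of $G$, at least $g/2$ have at most one disagreement with a given member of $L(G,T)$. By Lemma~\ref{pair}, a tree serves at most $wq$ members. The resulting bound $wq\lambda/g$ is quadratic in $\lambda/g$, while the true dependence is linear.
\item The graph structure is essential. Even at $t=\lambda-1$, the bound of Theorem~\ref{graph} is at most the number of edges. A generic $m\times n$ matrix has minimum distance $m-n+1$, and generic readings then admit $\binom mn$ states with $m-n$ disagreements.
\end{enumerate}

\section{Counting States with Jamming of Secure Measurements}
\label{sec:jam}
We return to generalized attacks and fix the data $(J,z)$. Let $\lambda$ be the least size of a cut of $G_H-J$ that splits $T$ and contains no secure edge. If there is no such cut, then received secure edges connect all of $T$, and they determine the watched angles. We assume from now on that $\lambda$ is finite. For $\rho<1$, put
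\begin{align}
Q=\left\lceil\frac{1}{1-\rho}\right\rceil=\left\lceil\frac{p_I}{p_I-p_J^{S^c}}\right\rceil.\nonumber
\end{align}
Jamming can make $\lambda$ small. However, whatever was spent on $J$ also counts towards a `hidden' attack, and this limits the number of injections that remain affordable.

\begin{lemma}\label{radius}
An attack that jams $J$ and costs less than $p_H(W)$ injects into at most $t=\lceil\rho(\lambda-1)\rceil<\lambda$ measurements. If $\rho<1$, then $\lambda\le Q(\lambda-t)$.
\end{lemma}
\begin{proof}
A cut attaining $\lambda$ separates some $u\in W$ from $0$. It is a minimal edge set with that property, so both of its sides are connected in $G_H-J$. Jam $J$ and all but one edge of this cut, and inject into the last edge. Observability is preserved. The attack is `hidden' on $W$, with $c$ the indicator of the side containing $u$. Hence
\begin{align}
p_H(W)\le p(J)+p_J^{S^c}(\lambda-1)+p_I.\label{complete}
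\end{align}
A cheaper attack that jams $J$ has $\|a\|_0<\rho(\lambda-1)+1$, so $\|a\|_0\le t$. Finally, $\lambda-t>(1-\rho)(\lambda-1)$. For $\rho<1$ this gives $\lambda-1<Q(\lambda-t)$, and both sides are integers.
\end{proof}

Form $G$ from $G_H-J$ by replacing every secure edge with $\lambda$ parallel copies. Then $T$ is $\lambda$-connected in $G$. A plausible state agrees with all the copies, so its restriction to $T$ lies in $L(G,T)$ for the radius $t$ of Lemma~\ref{radius}. The same lemma gives $q\le Q$ and $k\le\lfloor Q/2\rfloor$. Theorem~\ref{graph} now proves the following.

\begin{theorem}\label{main}
Let $\rho<1$. In the noise-free model of Section~\ref{sec:model}, for every grid, secure set, set $W$ of $w$ buses and data $(J,z)$,
\begin{align}
|\mathcal P_W|\le\ell:=\begin{cases}Q&\text{if }w=1,\\ \lfloor Q/2\rfloor w+1&\text{if }w\ge2.\end{cases}\nonumber
\end{align}
\end{theorem}

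\begin{table}[ht]
\centering
\caption{Worst-case number of plausible angle vectors}
\label{tab}
\begin{tabular}{c|c|c}
Cost ratio $\rho$ & $w=1$ & $w\ge2$\\\hline
$0$ & $1$ & $1$\\
$(0,1/2]$ & $2$ & $w+1$\\
$(1/2,2/3]$ & $3$ & $w+1$\\
$(2/3,3/4]$ & $4$ & $2w+1$\\
$(3/4,4/5]$ & $5$ & $2w+1$\\
$(4/5,5/6]$ & $6$ & $3w+1$
\end{tabular}
\end{table}

Table~\ref{tab} lists the first values, and Section~\ref{sec:ring} shows that all values of $\ell$ are attained. The cost regions differ from those for attack design in \cite{source}, in two ways.
\begin{enumerate}
\item The cost $p_J^S$ affects $p_H(W)$ but not $\ell$, because $p(J)$ cancels between (\ref{budget}) and (\ref{complete}).
\item Intervals II and III of \cite{source} have $\rho<1/2$. For $\rho\le1/2$, an explanation of cost at most $p_H(W)-p_I$ has $d(x)\le\rho(\lambda-1)<\lambda/2$ by (\ref{complete}). By Lemma~\ref{pair}, all such explanations coincide on $W$. Ambiguity in these intervals therefore needs a budget within one injection of $p_H(W)$. Interval I, where $\rho\ge1/2$, splits into infinitely many regions with different values of $\ell$.
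\end{enumerate}

\section{Algorithm for List Construction}
\label{sec:algo}
We now build the list from a fixed bank of simple estimators. Each one solves a spanning tree and fills in the remaining angles by medians. Families of spanning trees that survive edge failures are studied in \cite{bailey}. Here the medians let a tree span only some of the watched buses.

\textbf{Noise Model}: We allow noise on all received readings, secure or not. We assume that its signed sum along any simple path is at most a known $\sigma$ in absolute value. If each normalized reading has noise at most $\delta$, then $\sigma=n\delta$ will do. Distances between angle vectors are in the maximum norm. If received secure edges connect $T$, secure paths give the watched angles within $\sigma$. Otherwise we run Algorithm~\ref{alg}.

\begin{algorithm}
\caption{List Estimation under Generalized Attacks}
\label{alg}
\textbf{Input:} Graph $G$, set $T$ and integers $\lambda,t$ of Section~\ref{sec:jam}; noise bound $\sigma$
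\begin{algorithmic}[1]
\STATE Double all edges, $\lambda$ and $t$; $\kappa\gets\lambda/2$, $g\gets\lambda-t$, $T_w\gets T$
\FOR{$j=w$ down to $1$}
\STATE Get $G_j$ and $v_j$ by applying Lemma~\ref{reduce} to $(G,T_j)$
\STATE Label the edges of $G_j$ by their path sums
\STATE Find $\kappa$ edge-disjoint spanning trees of $G_j-v_j$
\STATE $T_{j-1}\gets T_j\setminus\{v_j\}$
\ENDFOR
\FOR{each $j$, each of its trees $F$, and each edge $e$ at $v_j$ in $G_j$}
\STATE Set $x$ on $T_j$ to agree with the tree $F+e$
\STATE For $i=j+1,\dots,w$, set $x(v_i)$ to a median of its votes in $G_i$
\STATE Add $x$ to the multiset $\mathcal B$
\ENDFOR
\IF{$\sigma=0$}
\STATE Return the distinct $x\in\mathcal B$ with $d_{G_w}(x)\le t$
\ELSE
\STATE Mark each $x\in\mathcal B$ that has at least $\kappa g$ members of $\mathcal B$ within distance $2w\sigma$
\STATE Return a maximal set of marked members at pairwise distances above $4w\sigma$
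\ENDIF
\end{algorithmic}
\end{algorithm}

\textbf{Working and Complexity}: The doubled graph has at most $2m^2$ edges, and $\mathcal B$ has $w\kappa\lambda$ members. The algorithm is deterministic and takes polynomially many arithmetic operations. The graphs and trees depend on $J$ but not on the readings.

\begin{theorem}\label{algorithm}
Let $\rho<1$.
\begin{enumerate}
\item Without noise, Algorithm~\ref{alg} returns at most $\ell$ vectors, and they include all of $\mathcal P_W$.
\item With noise bound $\sigma>0$, it returns at most $Qw$ vectors. If the attack costs less than $p_H(W)$, one of them is within $5w\sigma$ of the true watched angles.
\end{enumerate}
\end{theorem}
\begin{proof}
Let the data arise from a state $x^*$ and an attack cheaper than $p_H(W)$. We claim that at least $\kappa g$ members of $\mathcal B$ lie within $w\sigma$ of $x^*|_T$.

Call an edge of $G_j$ \emph{clean} if its path contains no injected measurement. The label of a clean edge is within $\sigma$ of the true difference. By Lemma~\ref{radius}, each $G_j$ has at most $t$ unclean edges. Let $\nu_j$ be the number of clean edges at $v_j$ in $G_j$.

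Suppose first that some $\nu_j\le\kappa$, and take the largest such $j$. The number $b$ of unclean edges in $G_j-v_j$ satisfies $b\le t-(\lambda-\nu_j)=\nu_j-g$. So the number of pairs $(F,e)$ for which $F+e$ is clean is at least
\begin{align}
\nu_j(\kappa-b)\ge\kappa(\nu_j-b)\ge\kappa g.\nonumber
\end{align}
If there is no such $j$, take $j=1$. Its trees have no edges, so there are $\kappa\nu_1\ge\kappa g$ clean pairs.

For a clean pair, the error on $T_j$ is at most $j\sigma$. At each level $i>j$, more than half of the edges at $v_i$ are clean. By induction their votes are within $i\sigma$ of $x^*(v_i)$, and so is any median. This proves the claim.

For the first statement, apply the claim with $\sigma=0$ to each plausible state. Its restriction lies in $\mathcal B$, and it passes the final test by (\ref{contain}). The output lies in $L(G_w,T)$, which has at most $\ell$ members by Theorem~\ref{graph} and Lemma~\ref{radius}.

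For the second statement, the members given by the claim are all marked. By maximality, each is within $4w\sigma$ of an output. The balls of radius $2w\sigma$ around the outputs are disjoint, and each contains at least $\kappa g$ members of $\mathcal B$. There are thus at most $w\lambda/g\le Qw$ outputs.
\end{proof}

When all buses are watched and there is no noise, testing each output against Definition~\ref{plausible} leaves exactly $\mathcal P_W$.

\textbf{Trusted Readings}: Suppose that after an alarm the operator can request the exact angle of a watched bus, over a channel that can be neither corrupted nor jammed. Each request may depend on the earlier answers.

\begin{theorem}\label{trusted}
Let $\rho<1$, let there be no noise, and let the attack cost less than $p_H(W)$. Then at most $\log_{4/3}\ell$ trusted readings, chosen in polynomial time, determine all watched angles.
\end{theorem}
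\begin{proof}
Let $\mathcal M$ be the set of outputs of Algorithm~\ref{alg} that match the answers so far. It contains the true angles. It suffices to show that if $M=|\mathcal M|\ge2$, then at some bus no value is shared by more than $3M/4$ members.

Let $\bar x$ take a most frequent value at each node, and let $D$ be the set of edges of $G_w$ that disagree with $\bar x$. For $x\in\mathcal M\setminus\{\bar x\}$, let $C_x$ be the set of edges across which $x-\bar x$ changes. Then $|C_x|\ge\lambda$. Every edge in exactly one of $C_x$ and $D$ disagrees with $x$, so
\begin{align}
\lambda>t\ge|C_x|+|D|-2|C_x\cap D|.\nonumber
\end{align}
Hence $|C_x\cap D|>|D|/2$. By averaging, some edge of $D$ lies in $C_x$ for more than $(M-1)/2$ members $x$. At one end of this edge, more than $(M-1)/4$ members differ from $\bar x$. By integrality, at least $M/4$ do. Since $\bar x$ has a most frequent value there, this is the required bus.
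\end{proof}

\section{Results on Ring Systems}
\label{sec:ring}
We now show that the counts are exact. Fix $\lambda$ and $t$, and define $g,q,k$ by (\ref{params}). For $w=1$, join one bus to node $0$ by $\lambda$ edges. Use $q$ different labels, each on at least $g$ edges. Every label gives a state with at most $t$ disagreements. For $k=0$, any $\lambda$-edge-connected graph with zero labels attains the bound $1$.

For $w\ge2$ and $k\ge1$, build a ring on the nodes $0,1,\dots,w$ as follows.
\begin{itemize}
\item For $1\le i\le w$, join $i-1$ and $i$ by $\lambda-kg$ edges with label $0$.
\item For $1\le j\le k$, add $g$ edges $(w,0)$ with label $j$.
\end{itemize}
Every cut contains at least two bundles, and $kg\le\lambda/2$. So the edge connectivity is exactly $\lambda$. For $1\le i\le w$ and $1\le j\le k$, let $x^{i,j}$ equal $j$ on the nodes $i,\dots,w$ and $0$ elsewhere. It has $(\lambda-kg)+(k-1)g=t$ disagreements. The zero state has $kg\le\lambda/2\le t$. This gives $kw+1$ states.

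\begin{theorem}\label{tight}
\begin{enumerate}
\item The bound of Theorem~\ref{graph} is attained for all $w$, $\lambda$ and $t$.
\item The bound of Theorem~\ref{main} is attained for all $w$ and all permissible costs with $\rho<1$. For $\rho=1$, no bound in terms of $w$ alone exists.
\item For $\rho>0$ and every $w$, there are data for which any method that always identifies the watched angles needs $\lceil\log_2(w+1)\rceil$ trusted readings in the worst case. It needs $w$ if all requests are made at once.
\end{enumerate}
\end{theorem}
\begin{proof}
The constructions above prove the first statement. For the second, use them with $\lambda=Q$ and $t=Q-1$. Let all measurements be insecure, let $J$ be empty, and watch every bus. A `hidden' attack must jam or alter every edge of some cut, and observability forces it to inject into at least one of them. Hence
\begin{align}
p_H(W)\ge p_I+(Q-1)p_J^{S^c}>(Q-1)p_I,\nonumber
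\end{align}
where the last step is $(Q-1)(1-\rho)<1$. All $\ell$ constructed states are therefore plausible. For $\rho=1$, the same argument works with any positive integer in place of $Q$.

For the third statement, take $\lambda=2$ and $t=1$, again with no secure or jammed measurement. Since $p_H(W)\ge p_I+p_J^{S^c}>p_I$, the states $x^{1,1},\dots,x^{w,1}$ and $0$ are all plausible. Each reading has only two possible answers among them, which gives the logarithmic bound. For every bus, two of these states differ only at that bus. Simultaneous requests must therefore include all $w$ buses.
\end{proof}

The examples use repeated meters, which Theorem~\ref{main} permits. They can be avoided by subdividing every edge with an unwatched bus. This preserves the connectivity of $T$ and the number of disagreements of each constructed state.

Theorem~\ref{main} also applies directly to the test cases of \cite{source}, where $\rho$ is $.25$ or $.6$. Without noise and with all buses watched, the IEEE $14$-bus and $57$-bus systems admit at most $15$ and $58$ plausible states. This holds for every observable placement of flow and angle meters and every secure set.

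\section{Conclusion}
\label{sec:conclusion}
Generalized attacks cannot be prevented while an insecure meter remains, but those cheaper than a `hidden' attack leave only a short list of explanations. For noise-free DC flow and angle measurements with $p_J^{S^c}<p_I$, we found the worst-case length of this list exactly. It is determined by the number of watched buses and the ratio $p_J^{S^c}/p_I$. A list within this bound can be built in polynomial time and then resolved with logarithmically many trusted readings. Under bounded noise our list has length at most $Qw$, and we do not know whether the exact length $\ell$ can be kept with comparable accuracy. The corresponding count for systems with bus power injection meters also remains open.

\end{document}
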